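\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A short proof of the optimality of principal components
of periodically correlated functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the optimality theorem and the inversion
formula of Kidzi\'nski, Kokoszka and Mohammadi Jouzdani for dynamic
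principal components of periodically correlated functional time series,
with one summation index clarified. As in their work, the series has mean
zero and its autocovariances have summable Hilbert--Schmidt norms. The period
is arbitrary, and the competing filters need only have bounded transfer
functions. The proof replaces the series by a single harmonic wave, drawn at
random, with the same second moments. The principal component filters either
reproduce such a wave or erase it, and Bessel's inequality shows that no
competitor has a smaller mean square error. We also give a short proof that
the estimated scores are consistent, assuming a consistent spectral estimator,
a simple eigenvalue and a fixed orientation of the eigenfunctions.
\end{abstract}

\section{Introduction}\label{s:i}

The dependence in a series of daily curves often changes with the day of the
week. Periodically correlated (PC) series, whose covariances repeat after $T$
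steps, are the standard model for such behavior. Since Gladyshev (1961), they
have been studied by grouping $T$ consecutive observations into one block,
which yields a stationary series.

Dynamic principal components of stationary vector series are due to Brillinger
(1975), Chapter~9. Functional versions were developed by Panaretos and Tavakoli
(2013) and by H\"ormann, Kidzi\'nski and Hallin (2015), referred to below as
HKH; see also Hallin, H\"ormann and Lippi (2018). Kidzi\'nski, Kokoszka and
Mohammadi Jouzdani (2016), referred to as KKM, defined dynamic functional
principal components (DFPC's) of a PC series. Their main result, Theorem~3.3,
concerns mean zero series with summable autocovariances. It says that $p$ DFPC
scores per time point reconstruct the series, in mean square over one period,
at least as well as any other pair of summable periodic filters using $p$
scores. KKM write out the case $T=2$, in which they form blocks and quote
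Theorem~2 of HKH. The proof of that theorem rests on a theory of
operator--valued filters. It finds the spectral density of the residual series,
integrates its trace, rewrites the trace by means of an operator square root,
and invokes the best finite rank approximation in the Hilbert--Schmidt norm.
A second route, taken by Panaretos and Tavakoli (2013), van Delft and Eichler
(2020) and Durand and Roueff (2021), begins by constructing a Cram\'er
representation and a stochastic integral of operator--valued functions.
The last two papers cover more general spectra than we do.

Our purpose is to prove the theorem of KKM, for every $T$, without these
tools. A mean square error depends only on second moments, so the series may
be exchanged for any other with the same second moments. We choose one whose
every path is a pure wave $j\mapsto e^{ij\theta}\varphi_{\theta,k}$. Here
$\varphi_{\theta,k}$ is the $k$-th eigenfunction of the spectral density of
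the blocks, and the pair $(\theta,k)$ is drawn with weight equal to the
eigenvalue $\lambda_{\theta,k}$. Filters act on a wave by multiplication. The
DFPC filters reproduce it if $k\le Tp$ and erase it otherwise, so their error
is the weight of the event $\{k>Tp\}$. For fixed $\theta$, the output of any
competitor lies in a space of dimension at most $Tp$, and Bessel's inequality
finishes the proof. Neither the spectral density of a filtered series, nor a
trace formula, an operator square root, a low rank approximation theorem or a
stochastic integral is needed. The convergence of all the series involved and
the inversion formula come from the same computation.

The ingredients are classical. Sinusoids with a random frequency are used to
simulate stationary processes, Shinozuka (1971), and to approximate kernels,
Rahimi and Recht (2007). Operator--valued analogs appear in Carmeli et al.\
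(2010) and Brault et al.\ (2016). Lemma~\ref{l:wave} below is a concrete form
of Kolmogorov's isomorphism between the time and spectral domains, and the
final inequality is the argument of Fan (1949), familiar from static principal
components. Our contribution is the observation that the whole proof can be
carried out on the paths of the wave. We know of no earlier proof of this kind.

Section~\ref{s:n} fixes the notation. The results are stated in
Section~\ref{s:r}, where we also explain two points of indexing in KKM, and
they are proven in Section~\ref{s:p}. References to KKM use the numbering of
the arXiv preprint.

\section{Notation and Preliminaries}\label{s:n}

Let $\cH$ be the complex space $L^2([0,1])$, and let $\cH^T$ be the orthogonal
sum of $T$ copies of it. Inner products are linear in the first argument, and
$f\otimes g$ is the operator $x\mapsto\ip{x}{g}f$. The operator and
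Hilbert--Schmidt norms are $\|\cdot\|_{\mathcal L}$ and
$\|\cdot\|_{\mathcal S}$. Integrals in $\theta$ extend over $(-\pi,\pi]$, and
congruences are modulo $T$.

\begin{definition}
A mean zero $\cH$-valued series $X=\{X_t,t\in\Z\}$ with $E\|X_t\|^2<\infty$
is $T$-PC if $E[X_{t+T}\otimes X_{s+T}]=E[X_t\otimes X_s]$ for all $t,s$.
\end{definition}

The blocks $Z_j=(X_{jT},\ldots,X_{jT+T-1})'\in\cH^T$ of such a series have
autocovariances $C_h=E[Z_{j+h}\otimes Z_j]$ that do not depend on $j$.
\emph{Throughout, $X$ is a mean zero $T$-PC series such that}
\begin{equation}\label{e:sum}
\Lambda:=\frac1{2\pi}\sum_{h\in\Z}\|C_h\|_{\mathcal S}<\infty .
\end{equation}
This is condition (2.2) of KKM, under which they define the DFPC's. The
spectral density operator $\cF_\theta=(2\pi)^{-1}\sum_hC_he^{-ih\theta}$ is
then Hilbert--Schmidt, and termwise integration gives
\begin{equation}\label{e:inv}
C_h=\int e^{ih\theta}\cF_\theta\,d\theta .
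\end{equation}
It is non-negative, because $\ip{\cF_\theta g}{g}$ is the limit of
$(2\pi n)^{-1}E|\sum_{j=1}^n\ip{Z_j}{g}e^{-ij\theta}|^2$. Hence
\begin{equation}\label{e:eig}
\cF_\theta=\sum_{k\ge1}\lambda_{\theta,k}\,
\varphi_{\theta,k}\otimes\varphi_{\theta,k},
\qquad \Lambda\ge\lambda_{\theta,1}\ge\lambda_{\theta,2}\ge\cdots\ge0,
\end{equation}
with orthonormal $\varphi_{\theta,1},\varphi_{\theta,2},\ldots$. The
definition of the DFPC's, here as in KKM, presupposes a choice of the
$\varphi_{\theta,k}$ that is measurable in $\theta$. We fix any such choice.
The eigenvalues may be multiple.

\begin{definition}
A square summable sequence $\psi=\{\psi_l,l\in\Z\}$ in $\cH^T$ is an
\emph{admissible filter} if its transfer function
$\psi(\theta)=\sum_l\psi_le^{il\theta}$, defined as an $L^2$ limit, is
essentially bounded.
\end{definition}

This is the class of filters used by HKH. It contains every sequence with
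$\sum_l\|\psi_l\|<\infty$. For admissible $\psi$ and $\upsilon$, put
\begin{equation}\label{e:YR}
Y_j[\psi]=\sum_{l\in\Z}\ip{Z_{j-l}}{\psi_l},\qquad
R_j[\psi,\upsilon]=\sum_{l\in\Z}Y_{j+l}[\psi]\,\upsilon_l .
\end{equation}
Both series are understood as mean square limits of the sums over $|l|\le L$.

A \emph{periodic filter} with $p$ channels is a family
$\Psi=\{\Psi^d_{l,m}:0\le d<T,\ 1\le m\le p,\ l\in\Z\}$ in $\cH$. Grouping
its coefficients as
\begin{equation}\label{e:block}
\psi^{d,m}_l=\big(\Psi^d_{lT+d,m},\Psi^d_{lT+d-1,m},\ldots,
\Psi^d_{lT+d-T+1,m}\big)'
\end{equation}
identifies it with $Tp$ sequences in $\cH^T$. We call $\Psi$ admissible if
these sequences are. This is the case under the assumption of KKM that
$\sum_l\|\Psi^d_{l,m}\|<\infty$ for all $d$ and $m$. Two admissible periodic
filters $\Psi$ and $\Upsilon$ define scores and reconstructions
\begin{equation}\label{e:per}
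\widetilde Y_{t,m}=\sum_{l\in\Z}\ip{X_{t-l}}{\Psi^d_{l,m}}\quad(t\equiv d),
\qquad
\widetilde X_{t,m}=\sum_{d=0}^{T-1}\ \sum_{s\equiv d}
\widetilde Y_{s,m}\Upsilon^d_{s-t,m}.
\end{equation}
These series are summed block by block; for summable filters the order is
immaterial. Substituting $s=(j+l)T+d$ in the second one, we can write
\eqref{e:per} as
\begin{equation}\label{e:dict}
\widetilde Y_{jT+d,m}=Y_j[\psi^{d,m}],\qquad
\big(\widetilde X_{jT,m},\ldots,\widetilde X_{jT+T-1,m}\big)'
=\sum_{d=0}^{T-1}R_j[\psi^{d,m},\upsilon^{d,m}],
\end{equation}
where $\upsilon^{d,m}$ is obtained from $\Upsilon$ as in \eqref{e:block}.

\section{Principal components of a periodically correlated functional
time series}\label{s:r}

We begin with the existence and the covariances of filtered series. The main
result is Theorem~\ref{t:opt}. All proofs are in Section~\ref{s:p}.

\begin{theorem}\label{t:filter}
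Assume \eqref{e:sum}. For admissible filters, the series \eqref{e:YR}
converge in mean square. The scores have mean zero, and for admissible $\psi$
and $\chi$,
\begin{equation}\label{e:cov}
E\Big[Y_{j+h}[\psi]\,\overline{Y_j[\chi]}\Big]
=\int e^{ih\theta}\ip{\cF_\theta\chi(\theta)}{\psi(\theta)}\,d\theta .
\end{equation}
\end{theorem}

Thus the scores of an admissible periodic filter form a $T$-PC series, and the
cross--spectral density of $\{\widetilde Y_{jT+d,m}\}_j$ with
$\{\widetilde Y_{jT+d',m'}\}_j$ is
$\ip{\cF_\theta\psi^{d',m'}(\theta)}{\psi^{d,m}(\theta)}$. This corresponds to
Theorem~3.1 of KKM, where the phases $d,d'$ are printed in the opposite order.

\begin{definition}\label{d:dfpc}
Let $\kappa$ be a bijection from $\{0,\ldots,T-1\}\times\{1,\ldots,p\}$ onto
$\{1,\ldots,Tp\}$. The \emph{DFPC filter} $\Phi$ is the periodic filter whose
blocks \eqref{e:block} are
\[
\phi^{d,m}_l=\frac1{2\pi}\int\varphi_{\theta,\kappa(d,m)}\,
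e^{-il\theta}\,d\theta .
\]
The \emph{DFPC scores} $Y_{t,m}$ and the reconstructions $X_{t,m}$ are given
by \eqref{e:per} with $\Psi=\Upsilon=\Phi$.
\end{definition}

The transfer function of $\phi^{d,m}$ is the unit vector
$\varphi_{\theta,\kappa(d,m)}$, so $\Phi$ is always admissible. KKM take
$\kappa(d,m)=dp+m$. With that labeling the individual terms $X_{t,m}$ change
with $p$, so an infinite sum over $m$ has to be read as a limit in $p$. With
$\kappa(d,m)=(m-1)T+d+1$ they do not change. By \eqref{e:dict}, the sum
$\sum_{m\le p}X_{t,m}$ is the same for every $\kappa$.

\begin{theorem}[Inversion formula]\label{t:inv}
Assume \eqref{e:sum}. For every $t$, $\sum_{m=1}^pX_{t,m}\to X_t$ in mean
square as $p\to\infty$. In particular, if $\kappa(d,m)=(m-1)T+d+1$, then
$X_t=\sum_{m\ge1}X_{t,m}$.
\end{theorem}

KKM assume in addition that the coefficients of $\Phi$ are summable. This is
needed neither here nor in the next theorem.

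\begin{theorem}[Optimality]\label{t:opt}
Let $X$ be a mean zero $T$-PC series satisfying \eqref{e:sum}, and let
$p\ge1$. Let $\Psi$ and $\Upsilon$ be admissible periodic filters with $p$
channels, for example summable ones. Then, for every $j\in\Z$,
\begin{equation}\label{e:opt}
\begin{split}
\sum_{t=jT}^{jT+T-1}E\Big\|X_t-\sum_{m=1}^pX_{t,m}\Big\|^2
&=\sum_{k>Tp}\int\lambda_{\theta,k}\,d\theta\\
&\le\sum_{t=jT}^{jT+T-1}E\Big\|X_t-\sum_{m=1}^p\widetilde X_{t,m}\Big\|^2 .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
KKM print the middle term as $\sum_{m>p}\int\lambda_m(\theta)\,d\theta$. This
agrees with \eqref{e:opt} if $\lambda_m(\theta)$ stands for the sum of the
$m$-th group of $T$ consecutive eigenvalues. If it stands for
$\lambda_{\theta,m}$, then $p$ must be replaced by $Tp$. To see this, take
$T=2$, $p=1$ and $X_t=\sigma_t\varepsilon_tf$, where $\|f\|=1$, the
$\varepsilon_t$ are independent standard normal, and $\sigma_t$ is $2$ for
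even $t$ and $1$ for odd $t$. The nonzero eigenvalues are $4/(2\pi)$ and
$1/(2\pi)$. The scores $Y_{t,1}=\ip{X_t}{f}$ recover $X$ exactly, whereas
$\sum_{k>1}\int\lambda_{\theta,k}\,d\theta=1$.
\end{remark}

We turn to estimation. Fix $t=jT+d$ and $m$, and put $k=\kappa(d,m)$. Let
$\widehat\cF_\theta$ be a self-adjoint estimator of $\cF_\theta$ based on $n$
observations. Let $\widehat\varphi_{\theta,k}$ be a unit eigenfunction for its
$k$-th largest eigenvalue, or any unit vector if there are fewer than $k$
positive eigenvalues. Both are taken jointly measurable in $\theta$ and the
data. The estimated score is
\[
\widehat Y_{t,m}=\sum_{|l|\le L}\ip{Z_{j-l}}{\widehat\phi_l},\qquad
\widehat\phi_l=\frac1{2\pi}\int\widehat\varphi_{\theta,k}\,
e^{-il\theta}\,d\theta .
\]
The following conditions are those of KKM, except that Condition~\ref{c:gap}
is slightly weaker. We make explicit that the estimated eigenfunction is
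oriented by the same rule as the true one.

\begin{condition}\label{c:est}
$\int E\|\widehat\cF_\theta-\cF_\theta\|_{\mathcal S}^2\,d\theta\to0$ as
$n\to\infty$.
\end{condition}

\begin{condition}\label{c:gap}
For almost every $\theta$, the gap
$\alpha_\theta=\inf_{k'\ne k}|\lambda_{\theta,k'}-\lambda_{\theta,k}|$ is
positive.
\end{condition}

\begin{condition}\label{c:or}
For a fixed $\omega\in\cH^T$ and almost every $\theta$,
$b_\theta:=\ip{\varphi_{\theta,k}}{\omega}>0$ and
$\ip{\widehat\varphi_{\theta,k}}{\omega}\ge0$.
\end{condition}

\begin{theorem}\label{t:cons}
Assume \eqref{e:sum} and Conditions \ref{c:est}--\ref{c:or}. There is a
nondecreasing sequence $L=L(n)\to\infty$ for which
$E|\widehat Y_{t,m}-Y_{t,m}|\to0$.
\end{theorem}

\section{Proofs of the results of Section~\ref{s:r}}\label{s:p}

On the set $S=(-\pi,\pi]\times\{1,2,\ldots\}$, define a measure $\mu$ and a
wave $W$ by
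\[
\int_Sf\,d\mu=\int\sum_{k\ge1}\lambda_{\theta,k}f(\theta,k)\,d\theta,
\qquad W_j(\theta,k)=e^{ij\theta}\varphi_{\theta,k}.
\]
The first lemma says that $W$ has the same second moments as $Z$.

\begin{lemma}\label{l:wave}
Let $G$ be $\C$ or $\cH^T$. For finitely many bounded linear operators
$A_j:\cH^T\to G$,
\[
E\Big\|\sum_jA_jZ_j\Big\|^2=\int_S\Big\|\sum_jA_jW_j\Big\|^2d\mu .
\]
In particular, $\mu(S)=E\|Z_0\|^2<\infty$.
\end{lemma}

\noindent\textsc{Proof}: For $g\in G$, put $g_j=A_j^*g$. By \eqref{e:inv} and
\eqref{e:eig},
\[
E\Big|\sum_j\ip{Z_j}{g_j}\Big|^2
=\int\sum_{j,j'}e^{i(j-j')\theta}\ip{\cF_\theta g_{j'}}{g_j}\,d\theta
=\int_S\Big|\sum_j\ip{W_j}{g_j}\Big|^2d\mu .
\]
Sum over $g$ in an orthonormal basis of $G$. \hfill$\square$

\medskip

Substitution of $W$ for $Z$ is therefore a linear isometry. It extends to an
isometry $J$ from the mean square closure $\cM_G$ of the sums $\sum_jA_jZ_j$
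into the space of $G$-valued $\mu$-square integrable functions. A sequence in
$\cM_G$ converges if and only if its image does. By continuity, if
$Y\in\cM_\C$ and $v\in\cH^T$, then $Yv\in\cM_{\cH^T}$ and $J(Yv)=(JY)v$.

\begin{lemma}\label{l:act}
For admissible $\psi$ and $\upsilon$, the series \eqref{e:YR} converge in
mean square, and
\[
JY_j[\psi]=e^{ij\theta}\ip{\varphi_{\theta,k}}{\psi(\theta)},\qquad
JR_j[\psi,\upsilon]
=e^{ij\theta}\ip{\varphi_{\theta,k}}{\psi(\theta)}\,\upsilon(\theta).
\]
\end{lemma}

\noindent\textsc{Proof}: Write $\psi_{(L)}(\theta)$ and
$\upsilon_{(L)}(\theta)$ for the Fourier sums over $|l|\le L$, and note that
$\sum_k\lambda_{\theta,k}|\ip{\varphi_{\theta,k}}{g}|^2\le\Lambda\|g\|^2$.
The $L$-th partial sum of $Y_j[\psi]$ has image
$e^{ij\theta}\ip{\varphi_{\theta,k}}{\psi_{(L)}(\theta)}$. Its squared
distance from the asserted limit is at most
$\Lambda\int\|\psi_{(L)}-\psi\|^2d\theta$, which tends to zero. It follows
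that the $L$-th partial sum of $R_j[\psi,\upsilon]$ has image
$e^{ij\theta}\ip{\varphi_{\theta,k}}{\psi(\theta)}\upsilon_{(L)}(\theta)$.
Its squared distance from the asserted limit is at most
$\Lambda\esssup\|\psi(\theta)\|^2\int\|\upsilon_{(L)}-\upsilon\|^2d\theta$,
which also tends to zero. \hfill$\square$

\medskip

\noindent\textsc{Proofs of Theorems \ref{t:inv} and \ref{t:opt}}:
Put $r=Tp$, and number the pairs $(\psi^{d,m},\upsilon^{d,m})$ as
$(\psi^q,\upsilon^q)$ with $q=\kappa(d,m)$. By \eqref{e:dict}, the last term
of \eqref{e:opt} is $E\|Z_j-\sum_{q\le r}R_j[\psi^q,\upsilon^q]\|^2$. Applying
$J$, we find that it equals
\begin{equation}\label{e:err}
\int\sum_{k\ge1}\lambda_{\theta,k}\Big\|\varphi_{\theta,k}
-\sum_{q=1}^r\ip{\varphi_{\theta,k}}{\psi^q(\theta)}\,\upsilon^q(\theta)
\Big\|^2d\theta .
\end{equation}
For the DFPC filter, $\psi^q(\theta)=\upsilon^q(\theta)=\varphi_{\theta,q}$,
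so the norm in \eqref{e:err} is $0$ if $k\le r$ and $1$ if $k>r$. This is the
equality in \eqref{e:opt}. The error is thus $\mu\{k>Tp\}$. It tends to zero as
$p\to\infty$ because $\mu$ is finite, and Theorem~\ref{t:inv} follows.

Now let the filters be arbitrary. For almost every $\theta$ we have
$\sum_k\lambda_{\theta,k}<\infty$. Fix such a $\theta$ and drop it from the
notation. Let $u_1,\ldots,u_s$, $s\le r$, be an orthonormal basis of the span
of $\upsilon^1(\theta),\ldots,\upsilon^r(\theta)$, and put
$a_k=\sum_{\nu\le s}|\ip{\varphi_k}{u_\nu}|^2$. The squared norm in
\eqref{e:err} is at least the squared distance from $\varphi_k$ to this span,
which is $1-a_k$. Bessel's inequality gives $a_k\le1$ and $\sum_ka_k\le r$.
Since the $\lambda_k$ are nonincreasing,
\[
\sum_{k\ge1}\lambda_k(1-a_k)-\sum_{k>r}\lambda_k
=\sum_{k\le r}\lambda_k(1-a_k)-\sum_{k>r}\lambda_ka_k
\ge\lambda_r\Big(r-\sum_{k\ge1}a_k\Big)\ge0 .
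\]
So the integrand of \eqref{e:err} is at least $\sum_{k>r}\lambda_{\theta,k}$,
and integration gives the inequality in \eqref{e:opt}. \hfill$\square$

\medskip

This completes the proof of the main result. The two remaining proofs were
not used in it.

\medskip

\noindent\textsc{Proof of Theorem \ref{t:filter}}: Convergence is part of
Lemma~\ref{l:act}, and mean square limits preserve a zero mean. As $J$
preserves inner products, the left-hand side of \eqref{e:cov} is
\[
\int e^{ih\theta}\sum_k\lambda_{\theta,k}
\ip{\varphi_{\theta,k}}{\psi(\theta)}\ip{\chi(\theta)}{\varphi_{\theta,k}}
\,d\theta .
\]
By \eqref{e:eig}, this is the right-hand side. \hfill$\square$

\medskip

\noindent\textsc{Proof of Theorem \ref{t:cons}}: We use Weyl's (1912)
inequality: the $k$-th largest positive eigenvalues of two compact
self-adjoint operators, taken as zero when absent, differ by at most the
operator norm of the difference. Fix $\theta$ as in Conditions \ref{c:gap} and
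\ref{c:or}, and drop the subscripts $\theta$ and $k$. With
$\epsilon=\|\widehat\cF-\cF\|_{\mathcal L}$, we claim that
\begin{equation}\label{e:pert}
\|\widehat\varphi-\varphi\|\le\frac{8\|\omega\|}{\alpha b}\,\epsilon .
\end{equation}
As $b\le\|\omega\|$, this is trivial if $\epsilon\ge\alpha$. Otherwise
$\epsilon<\alpha\le\lambda$, and Weyl's inequality shows that
$\widehat\varphi$ is an eigenfunction whose eigenvalue is within $\epsilon$ of
$\lambda$. Let $g$ be the component of $\widehat\varphi$ orthogonal to
$\varphi$. As in Davis and Kahan (1970), the gap gives
\[
\alpha\|g\|\le\|(\cF-\lambda)g\|=\|(\cF-\lambda)\widehat\varphi\|
\le2\epsilon .
\]
Put $\rho=\ip{\widehat\varphi}{\omega}/b\ge0$. Then
$\widehat\varphi-\rho\varphi=g-b^{-1}\ip{g}{\omega}\varphi$ has norm at most
$2\|\omega\|\|g\|/b$. The same bound holds for
$|1-\rho|=\big|\|\widehat\varphi\|-\|\rho\varphi\|\big|$, and \eqref{e:pert}
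follows from the triangle inequality.

By Condition~\ref{c:est}, $\epsilon\to0$ in measure on the product of the
probability space and $(-\pi,\pi]$. The factor multiplying $\epsilon$ in
\eqref{e:pert} is finite almost everywhere and does not depend on $n$, and
$\|\widehat\varphi-\varphi\|\le2$. Parseval's identity and bounded convergence
therefore give
\[
\delta_n^2:=E\sum_{l\in\Z}\|\widehat\phi_l-\phi^{d,m}_l\|^2
=\frac1{2\pi}E\int\|\widehat\varphi_{\theta,k}-\varphi_{\theta,k}\|^2d\theta
\longrightarrow0 .
\]
By the Cauchy--Schwarz inequality,
\[
E|\widehat Y_{t,m}-Y_{t,m}|\le\big((2L+1)E\|Z_0\|^2\big)^{1/2}\delta_n
+E\Big|Y_{t,m}-\sum_{|l|\le L}\ip{Z_{j-l}}{\phi^{d,m}_l}\Big| .
\]
The last term tends to zero as $L\to\infty$, by Lemma~\ref{l:act}. It remains
to choose a nondecreasing $L(n)\to\infty$ with $L(n)\delta_n^2\to0$. The
integer part of $(n^{-1}+\sup_{n'\ge n}\delta_{n'})^{-1}$ will do.
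\hfill$\square$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}

\item Brault, R., d'Alch\'e-Buc, F. and Heinonen, M. (2016). Random Fourier
features for operator-valued kernels. arXiv:1605.02536.

\item Brillinger, D. R. (1975). \emph{Time Series: Data Analysis and Theory}.
Holt, Rinehart and Winston.

\item Carmeli, C., De Vito, E., Toigo, A. and Umanit\`a, V. (2010). Vector
valued reproducing kernel Hilbert spaces and universality. \emph{Analysis and
Applications}, \textbf{8}, 19--61.

\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a
perturbation. III. \emph{SIAM Journal on Numerical Analysis}, \textbf{7},
1--46.

\item van Delft, A. and Eichler, M. (2020). A note on Herglotz's theorem for
time series on function spaces. \emph{Stochastic Processes and their
Applications}, \textbf{130}, 3687--3710.

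\item Durand, A. and Roueff, F. (2021). Weakly stationary stochastic processes
valued in a separable Hilbert space: Gramian-Cram\'er representations and
applications. arXiv:1910.08491.

\item Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear
transformations. I. \emph{Proceedings of the National Academy of Sciences
USA}, \textbf{35}, 652--655.

\item Gladyshev, E. G. (1961). Periodically correlated random sequences.
\emph{Soviet Mathematics Doklady}, \textbf{2}, 385--388.

\item Hallin, M., H\"ormann, S. and Lippi, M. (2018). Optimal dimension
reduction for high-dimensional and functional time series. \emph{Statistical
Inference for Stochastic Processes}, \textbf{21}, 385--398.

\item H\"ormann, S., Kidzi\'nski, \L. and Hallin, M. (2015). Dynamic
functional principal components. \emph{Journal of the Royal Statistical
Society, Series B}, \textbf{77}, 319--348.

\item Kidzi\'nski, \L., Kokoszka, P. and Mohammadi Jouzdani, N. (2016).
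Principal component analysis of periodically correlated functional time
series. arXiv:1612.00040.

\item Panaretos, V. M. and Tavakoli, S. (2013). Cram\'er--Karhunen--Lo\`eve
representation and harmonic principal component analysis of functional time
series. \emph{Stochastic Processes and their Applications}, \textbf{123},
2779--2807.

\item Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel
machines. \emph{Advances in Neural Information Processing Systems},
\textbf{20}.

\item Shinozuka, M. (1971). Simulation of multivariate and multidimensional
random processes. \emph{Journal of the Acoustical Society of America},
\textbf{49}, 357--368.

\item Weyl, H. (1912). Das asymptotische Verteilungsgesetz der Eigenwerte
linearer partieller Differentialgleichungen. \emph{Mathematische Annalen},
\textbf{71}, 441--479.

\end{list}

\end{document}
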